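# Individual or Condition? The Asymptotic Power of Membership Inference on Gaussian and Categorical Summary Statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

An attack on a disease cohort's summary statistics responds both to participation in the study and to having the disease. Berrang, Ryan and Wooldridge recently found that standard attacks confuse the two. We determine how well *any* attack can separate them when the effect of the disease is unknown and the target's record has drifted at a known rate.

Suppose the effect is known only to lie in a star-shaped set $\Theta$, such as a convex set or a set of sparse vectors. As the pool size $n$ grows, the best worst-case true-positive rate at a fixed false-positive rate $\alpha$ is $\Phi(\Phi^{-1}(\alpha)+\lambda)+o(1)$. Here $\lambda^2$ is the estimation risk of the published statistic minus the minimax estimation risk over $\Theta$.

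We prove this for histograms of $O(n)$ independent categorical features, with a fixed number of categories and probabilities bounded away from zero. We also prove it, with an explicit second-order term, for means of $\exp(o(n))$ Gaussian features with known covariance and drift correlations $\gg n^{-1/2}$. For independent Gaussian features, published standard deviations add one more explicit term. The optimal attacks do not require reference records, and their false-positive rate is exactly $\alpha$ even when the effect lies outside $\Theta$.

## 1 Introduction

Published means and frequencies can reveal who took part in a study [2, 14, 21]. Berrang, Ryan and Wooldridge [3] examined what such attacks actually detect. They found that patients who share the cohort's disease, but never took part, score like participants. They also found that natural drift in a record harms the attacks far more than synthetic noise does.

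These findings concern two particular tests, and a better attack might still tell participants from other patients. The bound in [3] does not settle this, because its non-member comes from the general population. The Neyman–Pearson lemma does not settle it either. With the cohort distribution unknown, the adversary must learn what a typical patient looks like from the very statistic under attack.

We answer the question by reducing it to estimation. A published mean is the sum of a disease effect and a sampling error. Every patient shares the effect, but only participants are correlated with the error. An attacker therefore wants to predict the error, and so does a statistician who improves the sample mean by shrinkage [15]. We show that the two tasks have the same asymptotic value.

**Contributions.** Under the assumptions of Theorems 4.1 and 4.2, we obtain the following.

- We find the **optimal asymptotic ROC curve** against non-members who share the condition, with exact constants, for every star-shaped set of possible disease effects. In the categorical model, the disease may change the whole distribution of every feature.
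- We turn **any near-minimax estimator into an optimal attack**, which calibrates itself exactly from the release.
- We derive **explicit limits** for sparse, norm-bounded, coordinate-bounded and unrestricted effects. The last case sharpens the order bound of Haghifam, Smith and Ullman [13], for exact means with known covariance, to a full ROC curve.

**Takeaway.** Apart from the explicit extra terms of the Gaussian model, a summary statistic identifies individuals to the extent that it can be improved as an estimator.

**Paper outline.** Section 2 gives background and Section 3 the threat model. Section 4 states the results, and Section 5 explains the attack. Sections 6 and 7 discuss related work and conclude. Proofs appear in Appendix A.

## 2 Background

### 2.1 ROC Curves

Let $\Phi$ be the standard normal distribution function. The best test of $\mathcal N(0,1)$ against $\mathcal N(\lambda,1)$ at false-positive rate (FPR) $\alpha$ has true-positive rate (TPR)

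$$\Psi_\lambda(\alpha)=\Phi\big(\Phi^{-1}(\alpha)+\lambda\big).$$

The area under this curve is $\Phi(\lambda/\sqrt2)$.

### 2.2 Minimax Estimation

The *risk* of an estimator is its expected loss. The *minimax risk* over $\Theta$ is the smallest worst-case risk of any estimator. In high dimension it can be far below the risk of the sample mean [9, 15, 20].

A set $\Theta$ is *star-shaped* if some $\theta^\circ\in\Theta$ satisfies $\theta^\circ+t(\theta-\theta^\circ)\in\Theta$ for all $\theta\in\Theta$ and $t\in[0,1]$. When $\theta^\circ$ is the healthy population, this says that a milder version of a plausible effect is also plausible.

## 3 Threat Model

**Setting.** The records $x_0,x_1,\dots,x_n$ have $m$ features each. They are independent draws from one cohort distribution, whose unknown parameter lies in a known set $\Theta$. The pool is $x_1,\dots,x_n$. The adversary sees the pool's summary statistics and a degraded copy $v$ of a record $x_*$. The hypotheses are:

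- $H_0$: $x_*=x_0$, a non-member with the same condition.
- $H_1$: $x_*=x_1$, a member.

Attacks may be randomized. We study

$$\beta^*(\alpha)=\sup\Big\{\inf_{\Theta}\mathrm{TPR}\;:\;\text{attacks with }\sup_{\Theta}\mathrm{FPR}\le\alpha\Big\}.$$

The degradation parameters below are known to the adversary.

**Gaussian features.** As in [3], the disease shifts means and preserves variances. After standardization, records have law $\mathcal N(\delta,I_m)$ with $\delta\in\Theta$.

The pool mean $\hat\mu$ is published. Put $\kappa=1$ if the unbiased sample variances $\hat\sigma_j^2$ are also published, and $\kappa=0$ otherwise. The adversary holds $k\ge0$ independent reference records from the cohort distribution. The target is

$$v_j=b_j\delta_j+\rho_j(x_{*j}-\delta_j)+\sqrt{1-\rho_j^2}\,\xi_j,\qquad \rho_j=r_jb_j,$$

with independent $\xi\sim\mathcal N(0,I_m)$.

Here $r_j\in(0,1]$ is the correlation retained under stationary temporal drift, and $b_j\in[0,1]$ is the quality of the measurement. Additive noise of variance $\omega^2$ gives $b_j=(1+\omega^2)^{-1/2}$ after rescaling. A missing feature has $b_j=0$. The minimax risk from $N$ records is

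$$R_N=\inf_{\hat\delta}\sup_{\delta\in\Theta}\mathbb E\sum_j\rho_j^2(\hat\delta_j-\delta_j)^2 .$$

**Categorical features.** Features are independent, and feature $j$ has law $p_j$ on $\{1,\dots,\ell\}$, with $p=(p_1,\dots,p_m)\in\Theta$. The histograms $\hat p_j$ are published, and there are no reference records. Allele frequencies and genotype counts correspond to $\ell=2$ and $\ell=3$.

Independently for each $j$, $v_j$ equals $x_{*j}$ with probability $\rho_j\in[0,1]$. Otherwise it is a fresh draw from $p_j$. Put

$$\|f\|_p^2=\sum_j\rho_j^2\sum_{x=1}^{\ell}\frac{f_j(x)^2}{p_j(x)},\qquad R_N=\inf_q\sup_{p\in\Theta}\mathbb E\|q-p\|_p^2,$$

where $q$ ranges over estimators from $N$ records.

## 4 Theoretical Analysis

We consider sequences of instances with $n\to\infty$. All parameters, including $\Theta$, may vary with $n$ unless declared fixed.

**Theorem 4.1 (Gaussian features).** *Suppose that $\Theta$ is star-shaped, $\log m=o(n)$, and $n\min_jr_j^2\to\infty$. For every fixed $\alpha\in(0,1)$, we have $\beta^*(\alpha)=\Psi_\lambda(\alpha)+o(1)$, where*

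$$\lambda^2=\Big(\frac1n\sum_j\rho_j^2-R_{n+k}\Big)+\frac{2}{(n+k)^2}\sum_j\rho_j^2b_j^2+\frac{\kappa}{n}\sum_j\rho_j^4 .$$

*This power is attained, up to $o(1)$, by attacks whose FPR is exactly $\alpha$ for every $\delta\in\mathbb R^m$.*

**Theorem 4.2 (Categorical features).** *Fix $\ell\ge2$ and $c_0>0$. Suppose that $\Theta$ is star-shaped, $p_j(x)\ge c_0$ throughout $\Theta$, and $m=O(n)$. For every fixed $\alpha\in(0,1)$, we have $\beta^*(\alpha)=\Psi_\lambda(\alpha)+o(1)$, where*

$$\lambda^2=\frac{\ell-1}{n}\sum_j\rho_j^2-R_n .$$

*This power is attained, up to $o(1)$, by attacks whose FPR is exactly $\alpha$ for every product distribution $p$.*

In each formula, the first sum is exactly the risk of the published mean or histogram.

**Assumptions and tightness.** Both theorems have matching upper and lower bounds. The second term in Theorem 4.1 is negligible when $m=o(n^2)$.

For $\kappa=0$ and $b_j=1$, Theorem 4.1 also covers correlated features. Suppose the covariance is known and nonsingular, and the drift is stationary and jointly Gaussian with known symmetric positive definite cross-covariance. Simultaneous diagonalization then gives our model, with $r_j$ the canonical correlations, and it preserves star-shapedness.

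### 4.1 Special Cases

Take Gaussian features with $b_j=1$, a fixed $r_j=\rho$, and $\kappa=0$. Let $k=0$ except in the last row.

| Knowledge of the disease effect | Regime | $\lambda^2$ |
|---|---|---|
| $\delta$ is known | $m=O(n)$ | $\rho^2m/n+o(1)$ |
| $o(m)$ features shift, by any amount | $m=O(n)$ | $\rho^2m/n+o(1)$ |
| $\frac14\sum_j\delta_j^2\le S$, with $S$ fixed | $m/n\to\gamma\in(0,\infty)$ | $\rho^2\gamma^2/(\gamma+4S)+o(1)$ |
| $\delta\in[-M,M]^m$, with $M>0$ fixed | $\log m=o(n)$ | $(2+\pi^2/M^2+o(1))\,\rho^2m/n^2$ |
| None, with $k$ references | $\log m=o(n)$ | $\rho^2m\big(\frac{k}{n(n+k)}+\frac{2}{(n+k)^2}\big)$ |

Each row follows by inserting a classical minimax risk.

1. For a single point, $R_n=0$.
2. With $s$ nonzero shifts, soft thresholding at $t/\sqrt n$ has risk at most $(s(1+t^2)+me^{-t^2/2})/n$ (see [9]). Letting $t\to\infty$ slowly gives $R_n\to0$.
3. Pinsker's theorem [20] gives $R_n\to4\rho^2S\gamma/(\gamma+4S)$.
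4. Minimax risks add over product sets. A unit-variance normal mean in $[-t,t]$ has minimax risk $1-\pi^2/t^2+o(t^{-2})$ [4].
5. For $\Theta=\mathbb R^m$, the sample mean is minimax.

### 4.2 Interpretation

**Disease signal.** In [3], a larger signal strength $S$ makes inference easier. Against other patients its role reverses, as the third row shows.

The protection disappears for sparse effects, which [3] describes as typical of biomedical data. By the second row, the attacker then does as well as one who knows $\delta$.

The means-only likelihood ratio test misses this. It thresholds $\langle v,\hat\mu\rangle$, so when $m/n\to\gamma\in(0,\infty)$ its separation given $\hat\mu$ is

$$\frac{\rho\langle\hat\mu-\delta,\hat\mu\rangle}{\|\hat\mu\|}=\frac{\rho\gamma}{\sqrt{\gamma+\|\delta\|^2}}+o_P(1).$$

A strong sparse effect drives this test to chance and leaves the optimal attack intact.

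**Standard deviations.** If the disease preserves variances, publishing them gives $\lambda^2\ge\sum_j\rho_j^4/n$ for every $\Theta$. With constant $\rho$, an unrestricted shift and no references, this lowers the number of features needed from order $n^2$ to order $n$.

**Drift.** Stationary drift with correlation $r$ has increment variance $2(1-r)$ and gives $\rho^2=r^2$. Additive noise of the same variance gives $\rho^2=1/(3-2r)\ge1/3$. Matched noise therefore keeps at least a third of the first term of $\lambda^2$, whereas drift can remove nearly all of it. This agrees qualitatively with [3], although we have not reanalyzed their data.

> **Theoretical Findings.** In both models, a shared condition hides participants only through the difficulty of estimating its effect. It reduces $\lambda^2$ by exactly the minimax risk.

## 5 The Attack

The attack has three stages.

1. **Split the release.** Extra randomness turns the release into two independent parts, one of which retains almost all the information. For means this is data fission [16]. For histograms, we build synthetic records and set a few aside.
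2. **Predict the sampling error.** Apply a near-minimax estimator to the informative part. Its correction to the raw statistic is correlated with the sampling error. We run it on many perturbed inputs and select one output, which turns its guarantee in expectation into one with high probability.
3. **Score the target.** Project the target onto this correction. The other part of the release stands in for non-members with the same condition and fixes the threshold exactly.

For the converse, we show that a least favorable prior for estimation leaves, up to a negligible change of distribution, a Kullback–Leibler divergence of at most $\lambda^2/2+o(1)$. The attack already accounts for all of it, so no test can do better at any fixed FPR.

## 6 Related Work

**Attacks on summary statistics.** Homer et al. [14] introduced the problem, and Backes et al. [2] studied it for microRNA data. Sankararaman et al. [21] derived the optimal power for known allele frequencies, and Visscher and Hill [23] analyzed tests with finite reference samples. Azize and Basu [1] treat fixed targets, and Oakley et al. [19] treat populations given by Bayesian networks. Braun et al. [6] documented false positives when the null assumptions fail.

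**Unknown cohort distributions.** The closest theory is that of Dwork et al. [10], whose attack needs one reference record, and Haghifam, Smith and Ullman [13]. For exact Gaussian means with known covariance, the latter show that $m\gtrsim n+n^2/k$ is necessary. Both papers allow noisy releases, and [13] also treats unknown covariance. We cover neither. To our knowledge, no earlier work expresses the optimal ROC curve through minimax estimation risk, or determines it for general sets $\Theta$.

**Machine learning models.** Zhang et al. [24] argue that membership claims are unsound when the null distribution cannot be sampled. In our models the release itself supplies that distribution.

**Borrowed techniques.** The link between tracing and Stein's identity is known [8], as is the link between predictive divergence and quadratic risk [11]. We use data fission [16], reverse hypercontractivity [5, 18], Brown's identity [7], the I-MMSE formula [12], and an integral formula for divergence [22]. The pigeonhole step in the categorical converse follows the decoupling idea of Montanari [17].

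## 7 Conclusion

In two standard models, the best attack against non-members who share the cohort's condition is determined by minimax estimation risk. Sharp estimation results for star-shaped sets thus become sharp results about membership inference.

**Limitations and future work.** The power formulas are asymptotic and concern a fixed FPR. We assume exact releases and known degradation parameters. The Gaussian covariance is known, and categorical features are independent. The general attack need not be computationally efficient, and we report no experiments. Unknown drift rates and sets that are not star-shaped remain open.

## A Proofs

It suffices to work along subsequences on which $\lambda$ converges in $[0,\infty]$. We also write $\lambda$ for a finite limit. If the limit is zero, a coin with bias $\alpha$ attains the claimed power, so the attack analyses assume $\lambda>0$. All $o_P(1)$ and $O_P(1)$ terms are uniform over $\Theta$.

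### A.1 Three Tools

**Lemma A.1 (Least favorable priors).** *In both models, $R_N$ is the supremum of the Bayes risks of finitely supported priors on $\Theta$.*

*Proof.* This is the classical minimax theorem. Let $c$ exceed the supremum. For each finite subset of $\Theta$, convexity of the loss and a separating hyperplane give an estimator with risk at most $c$ on that subset.

Fix $\theta_0\in\Theta$, and view estimators, with coordinate $j$ multiplied by $\rho_j$, as elements of $L^2(P_{\theta_0})$. Those with risk at most $c$ at both $\theta_0$ and $\theta$ form a bounded convex set. It is closed by Fatou's lemma, since $P_\theta\ll P_{\theta_0}$, and hence weakly compact. The finite intersection property gives $R_N\le c$. The reverse inequality is immediate. ∎

**Lemma A.2 (Repetition).** *Let $\varepsilon,\eta\in(0,1)$, and let $(X,X')$ have one of the following forms.*

*(a) $X'=\sqrt{1-\varepsilon}X+\sqrt\varepsilon W$, with $X,W$ independent standard Gaussian vectors.*

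*(b) $X$ has independent finite-valued coordinates, and $X'$ results from passing them through independent channels. Every row of each channel dominates $\varepsilon$ times the marginal law of its output.*

*Suppose $\Pr(X'\in E)\ge c>0$. Draw $K=\lceil\eta^{-1}(\eta c)^{-4/\varepsilon}\rceil$ copies of $X'$, independently given $X$. With probability at least $1-2\eta$, one of them lies in $E$.*

*Proof.* Let $\mathcal T$ be either the Gaussian noise operator with correlation $\varrho$, or the operator that keeps each coordinate with probability $\varrho$ and otherwise resamples it. Reverse hypercontractivity ([5]; [18, Corollary 1.11]) gives $\|\mathcal Tf\|_{-t}\ge\|f\|_t$ for $f\ge0$, $0<t<1$ and $\varrho\le(1-t)/(1+t)$.

Take $t=\varepsilon/4$ and $f=1_E$. Then $\mathbb E(\mathcal T1_E)^{-t}\le1/c$ whenever $\varrho\le1-\varepsilon/2$.

Put $q(X)=\Pr(X'\in E\mid X)$. In case (a), $q=\mathcal T1_E$. In case (b), each channel factors into a channel with the same output marginal, followed by resampling with probability $\varepsilon$. So $q$ is a conditional expectation of $\mathcal T1_E$, and Jensen's inequality applies.

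In both cases $\mathbb Eq^{-t}\le1/c$. By Markov's inequality, $q\ge(\eta c)^{1/t}$ with probability at least $1-\eta$. On that event, all copies miss $E$ with probability at most $e^{-1/\eta}\le\eta$. ∎

**Lemma A.3 (Saturation).** *Let $(Q_0,Q_1)$ be a sequence of pairs of laws with $\limsup D_{\rm KL}(Q_1\|Q_0)\le\lambda^2/2<\infty$. Suppose that for every $\alpha\in(0,1)$, some tests have FPR at most $\alpha+o(1)$ and TPR at least $\Psi_\lambda(\alpha)-o(1)$. Then all tests with FPR at most $\alpha+o(1)$ have TPR at most $\Psi_\lambda(\alpha)+o(1)$.*

*Proof.* Let $F(t)=\sup_\phi(\mathbb E_{Q_1}\phi-t\,\mathbb E_{Q_0}\phi)=\mathbb E_{Q_0}(dQ_1/dQ_0-t)_+$, where $\phi$ ranges over tests. Fubini's theorem gives

$$D_{\rm KL}(Q_1\|Q_0)=\int_0^\infty\frac{F(t)-(1-t)_+}{t}\,dt,$$

with a nonnegative integrand. For $\mathcal N(0,1)$ and $\mathcal N(\lambda,1)$, the corresponding function is $F^*(t)=\sup_\alpha(\Psi_\lambda(\alpha)-t\alpha)$, and the integral is $\lambda^2/2$. By assumption, $\liminf F\ge F^*$ pointwise.

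Suppose some tests exceed $\Psi_\lambda(\alpha)$ by a fixed amount along a subsequence. On it, $\liminf F>F^*$ at $t=\Psi_\lambda'(\alpha)$. Both functions are 1-Lipschitz, so the inequality is strict on an interval. Fatou's lemma then contradicts the divergence bound. ∎

### A.2 Proof of Theorem 4.1

Translate the center of $\Theta$ to $0$. Put

$$N=n+k,\quad \nu=\tfrac1n-\tfrac1N,\quad A=\operatorname{diag}(\rho_j),\quad B=\operatorname{diag}(b_j),\quad \Gamma=\operatorname{tr}A^2-NR_N\ge0.$$

Write $\lambda^2=\lambda_1^2+\lambda_2^2$. Here $\lambda_1^2=\Gamma/N+\nu\operatorname{tr}A^2$ is the bracketed term of the theorem, and $\lambda_2^2$ is the sum of the other two.

Replacing $v$ by $tv+\sqrt{1-t^2}\,\xi'$, with fresh standard Gaussian noise, replaces $(A,B)$ by $(tA,tB)$. It therefore replaces $\lambda^2$ by $t^2\lambda_1^2+t^4\lambda_2^2$. If $\lambda\to\infty$, the adversary can reduce $\lambda$ to any fixed value in this way, and the finite case gives power tending to one. We may thus assume that $\lambda$ has a finite limit.

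**Step 1: A conditionally Gaussian form.** Let $\bar x$ be the mean of all $N$ pool and reference records. Put

$$\theta=\sqrt N\delta,\qquad y=\sqrt N\bar x=\theta+Z,\qquad U=\hat\mu-\bar x .$$

Let $s_j^2=\hat\sigma_j^2$ if $\kappa=1$, and $s_j^2=1$ otherwise. Then $Z\sim\mathcal N(0,I)$, $U\sim\mathcal N(0,\nu I)$ and $s$ are independent. Up to irrelevant independent randomness, the adversary sees $(y,U,s,v)$.

Let $G$ denote an independent standard Gaussian vector. Under $H_0$, $v=B\delta+G$. We claim that under $H_1$, up to $o(1)$ in total variation,

$$v=B\delta+A\big(Z/\sqrt N+U\big)+\operatorname{diag}\big(\sqrt{d_j}\big)G,\qquad d_j=1-\rho_j^2+\rho_j^2(1-\tfrac1n)s_j^2. \tag{1}$$

For $\kappa=0$ this is exact. For $\kappa=1$, we have $x_{1j}-\hat\mu_j=\sqrt{1-1/n}\,s_jS_j$. The $S_j$ are independent of each other and of $(Z,U,s)$. Each is a coordinate of a uniform point on the sphere of radius $\sqrt d$ in $\mathbb R^d$, where $d=n-1$. Its density relative to $\mathcal N(0,1)$ is

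$$f(x)=c_d\,(1-x^2/d)_+^{(d-3)/2}e^{x^2/2},\qquad c_d=1+O(1/d).$$

This function is uniformly bounded, and $\log f=O((1+x^4)/d)$ for $x^2\le d/2$. Hence $|f-1|=O((1+x^4)/d)$ everywhere, and the $\chi^2$-divergence from $\mathcal N(0,1)$ is $O(n^{-2})$.

Given $s$, adding the noise $\xi_j$ and standardizing applies the Gaussian noise operator to $f$, with $\varrho^2\le\rho_j^2\max(1,s_j^2)$. Since $f-1$ has no Hermite components of degree below two, this multiplies the $\chi^2$-divergence by at most $\varrho^4$. The total Kullback–Leibler divergence from (1) is therefore $O(\sum_j\rho_j^4/n^2)=O(1/n)$. Pinsker's inequality proves the claim, and we use (1) from now on.

Define the observable weights

$$w_j=\rho_j^2(1-\tfrac1n)(s_j^2-1)-\frac{2\rho_jb_j}{N},\qquad\text{so that}\qquad d_j=1+w_j+\frac{2\rho_jb_j}{N}-\frac{\rho_j^2}{n}.$$

The moments of the $\chi^2_{n-1}$ law give

$$\tfrac12\mathbb E\|w\|^2=\lambda_2^2+o(1),\qquad \mathbb E\sum_jw_j^4=O(1/n). \tag{2}$$

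The $w_j$ are independent. Hence $\frac12\|w\|^2=\lambda_2^2+o_P(1)$ and $\max_j|w_j|=o_P(1)$.

**Step 2: From an estimator to a direction.** Let $\varepsilon=(\log(mn)/n)^{1/4}$, so that $\varepsilon\to0$ and $\varepsilon N\to\infty$. We construct a randomized unit vector $u(y)$ such that, uniformly over $\theta\in\sqrt N\Theta$,

$$\langle u(\theta+Z),AZ\rangle\ge\sqrt\Gamma-o_P(\sqrt N). \tag{3}$$

If $\Gamma\le2$, any fixed unit vector works. Otherwise, by sufficiency and convexity, there is an estimator $\hat\theta(y)$ with $\mathbb E\|A(\hat\theta-\theta)\|^2\le NR_N+1$ on $\sqrt N\Theta$. Put $g=A(y-\hat\theta)$ and $u_0=g/\|g\|$, taking a fixed unit vector when $g=0$. Then

$$\|AZ\|^2-\|A(\hat\theta-\theta)\|^2=2\langle g,AZ\rangle-\|g\|^2\le\langle u_0,AZ\rangle_+^2 .$$

So the right side has mean at least $\Gamma-1$. It is at most $\|Z\|^2$, and $\mathbb E\|Z\|^4\le3m^2$. By Cauchy–Schwarz,

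$$\Pr\big(\langle u_0,AZ\rangle\ge\sqrt{\Gamma-2}\big)\ge1/(3m^2). \tag{4}$$

Take $K$ from Lemma A.2 with $c=1/(3m^2)$ and $\eta=1/n$. Draw independent standard Gaussian vectors $W_1,\dots,W_K$, and put $u_i=u_0(\sqrt{1-\varepsilon}\,y+\sqrt\varepsilon W_i)$. Let $u$ be the $u_i$ that maximizes $\langle u_i,AW_i\rangle$.

To analyze this rule, define

$$Z_i=\sqrt{1-\varepsilon}Z+\sqrt\varepsilon W_i,\qquad Z_i^\perp=\sqrt\varepsilon Z-\sqrt{1-\varepsilon}W_i .$$

These two vectors are independent, and $u_i=u_0(\sqrt{1-\varepsilon}\,\theta+Z_i)$. Put $t_i=\langle u_i,AZ_i\rangle$ and $e_i=\langle u_i,AZ_i^\perp\rangle$.

Star-shapedness lets us apply (4) at $\sqrt{1-\varepsilon}\,\theta$. By Lemma A.2, $\max_it_i\ge\sqrt{\Gamma-2}$ with probability at least $1-2/n$. Given $Z_i$, the variable $e_i$ is centered Gaussian with variance at most one. So $\max_i|e_i|\le L:=\sqrt{2\log(2Kn)}$ with probability at least $1-1/n$. Now

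$$\langle u_i,AW_i\rangle=\sqrt\varepsilon\,t_i-\sqrt{1-\varepsilon}\,e_i,\qquad \langle u_i,AZ\rangle=\sqrt{1-\varepsilon}\,t_i+\sqrt\varepsilon\,e_i .$$

On these events, the selected index has $t_i\ge\sqrt{\Gamma-2}-2L/\sqrt\varepsilon$. Since $L/\sqrt\varepsilon=O(\sqrt{\log(mn)}/\varepsilon)=o(\sqrt N)$ and $\Gamma=O(N)$, this proves (3).

**Step 3: The attack.** Draw a fresh standard Gaussian vector $W$, and split $y$ into

$$y'=\sqrt{1-\varepsilon}\,y+\sqrt\varepsilon W=\sqrt{1-\varepsilon}\,\theta+Z',\qquad y''=y-\sqrt{\tfrac{1-\varepsilon}{\varepsilon}}\,W=\theta+Z''/\sqrt\varepsilon .$$

Here $Z'$ and $Z''$ are independent standard Gaussians, and $Z=\sqrt{1-\varepsilon}Z'+\sqrt\varepsilon Z''$. Put

$$a=\sqrt{\Gamma/N}\,u(y')+AU,\qquad D=v-By''/\sqrt N,\qquad \tau_j^2=1+\frac{b_j^2}{\varepsilon N},$$

$$T=\langle a,D\rangle+\tfrac12\sum_jw_j(D_j^2-\tau_j^2).$$

Under $H_0$, for every $\delta\in\mathbb R^m$, the vector $D$ has law $\mathcal N(0,\operatorname{diag}\tau_j^2)$ and is independent of $(a,w)$. Declare membership when $T$ exceeds its conditional null $(1-\alpha)$-quantile, randomizing at ties. The FPR is exactly $\alpha$.

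Under $H_1$, condition on $(Z',U,s,u)$. By (1), the $D_j$ are independent Gaussians with means and variances

$$\bar D_j=\rho_j\Big(\sqrt{\tfrac{1-\varepsilon}{N}}Z_j'+U_j\Big),\qquad V_j=\tau_j^2+w_j-\mathbb E\bar D_j^2,$$

where $\mathbb E\bar D_j^2=\rho_j^2(1/n-\varepsilon/N)\le1/n$. The conditional mean of $T$ is

$$\langle a,\bar D\rangle+\tfrac12\|w\|^2+\tfrac12\sum_jw_j\big(\bar D_j^2-\mathbb E\bar D_j^2\big).$$

The last sum has variance at most $2\mathbb E\|w\|^2/n^2=o(1)$.

The cross terms $\sqrt{\Gamma/N}\langle u,AU\rangle$ and $\langle AU,AZ'\rangle/\sqrt N$ are centered. Their variances are at most $\nu\Gamma/N$ and $\nu\operatorname{tr}A^4/N$, both $o(1)$. Also $\|AU\|^2=\nu\operatorname{tr}A^2+o_P(1)$. Applying (3) at $\sqrt{1-\varepsilon}\,\theta$ now gives

$$\|a\|^2=\lambda_1^2+o_P(1),\qquad \langle a,\bar D\rangle\ge\lambda_1^2-o_P(1).$$

So the conditional mean of $T$ is at least $\lambda^2-o_P(1)$.

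Next, $\max_j|V_j-1|$, $\max_j|\tau_j^2-1|$ and $\sum_jw_j^2\bar D_j^2$ are all $o_P(1)$. Under either hypothesis, $T$ minus its conditional mean therefore has the form

$$\sum_j\big(a_jG_j+\tfrac12w_j(G_j^2-1)\big)+o_P(1).$$

The $j$th summand has conditional characteristic function

$$(1-itw_j)^{-1/2}\exp\Big(-\frac{itw_j}{2}-\frac{t^2a_j^2}{2(1-itw_j)}\Big).$$

Since $\max_j|w_j|=o_P(1)$ and $\|a\|^2+\frac12\|w\|^2=\lambda^2+o_P(1)$, the product tends to $e^{-t^2\lambda^2/2}$ in probability. The threshold thus tends to $\lambda\Phi^{-1}(1-\alpha)$, and the TPR is at least $\Psi_\lambda(\alpha)-o(1)$.

**Step 4: The converse.** For a prior $\Pi$ and a positive diagonal matrix $\Lambda$, let $J_j(\Pi,\Lambda)$ be the mean square of the $j$th partial derivative of the log-density of $\theta+\Lambda^{-1/2}Z$. We use two standard facts.

- The minimum mean squared error for $\theta_j$ from this observation is $\Lambda_j^{-1}-\Lambda_j^{-2}J_j(\Pi,\Lambda)$ (Brown's identity [7]).
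- $J_j$ is nondecreasing in $\Lambda$, because adding independent noise replaces the score by a conditional expectation.

By Lemma A.1, some finitely supported prior $\Pi^*$ on $\sqrt N\Theta$ has $\sum_j\rho_j^2J_j(\Pi^*,I)\le\Gamma+1$. Let $\zeta=2/N$, and let $\Pi$ be $\Pi^*$ scaled by $(1+\zeta)^{-1/2}$. This prior is still supported on $\sqrt N\Theta$.

Write $J_j=J_j(\Pi,I)$ and $J_j^+=J_j(\Pi,(1+\zeta)I)=(1+\zeta)J_j(\Pi^*,I)$. A Bayes risk never exceeds the minimax risk, so

$$\Gamma\le\sum_j\rho_j^2J_j\le\sum_j\rho_j^2J_j^+\le(1+\zeta)(\Gamma+1). \tag{5}$$

Draw $\theta\sim\Pi$ and put $h=\mathbb E[Z\mid y]$, so that $\mathbb Eh_j^2=J_j$.

*Claim. Uniformly over diagonal matrices $C$ with $c_j^2\le\zeta b_j^2$,*

$$\mathbb E\,D_{\rm KL}\big(\mathrm{Law}(G-CZ\mid y)\,\big\|\,\mathcal N(-Ch,I+C^2)\big)=o(1).$$

Since $\mathbb E(Z_j-h_j)^2=1-J_j$, the expected cross-entropy is

$$\tfrac12\sum_j\Big(\log\big(2\pi e(1+c_j^2)\big)-\frac{c_j^2J_j}{1+c_j^2}\Big).$$

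The conditional entropy is $\frac m2\log(2\pi e)+I(\theta;C\theta+G\mid y)$. By the I-MMSE formula [12], this mutual information equals $\frac12\int_0^1\sum_jc_j^2\,\mathrm{mmse}_j(t)\,dt$. Here $\mathrm{mmse}_j(t)$ is the error for $\theta_j$ given $y$ and $\sqrt t\,C\theta+G$. Together, these are equivalent to one observation with precision $I+tC^2$.

Substituting Brown's identity and subtracting, the expected divergence equals

$$\frac12\sum_jc_j^2\int_0^1\frac{J_j(\Pi,I+tC^2)-J_j}{(1+tc_j^2)^2}\,dt\;\le\;\frac{\zeta}{2\min_jr_j^2}\sum_j\rho_j^2(J_j^+-J_j).$$

By (5), the last sum is at most $\zeta(\Gamma+1)+1=O(1)$. Since $N\min_jr_j^2\to\infty$, the claim follows.

Now replace $v$ by the equivalent observation $D^\circ=v-By/\sqrt N$. Under $H_0$ it equals $G-BZ/\sqrt N$. Under $H_1$ it equals

$$AU+\operatorname{diag}\big(\sqrt{d_j}\big)(G-CZ),\qquad c_j=\frac{b_j-\rho_j}{\sqrt{Nd_j}}.$$

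The event $\max_j|w_j|\le1/4$ has probability $1-o(1)$. On it, $d_j\ge1/2$ for $n\ge4$, so the claim applies under both hypotheses.

The two laws of the adversary's view, averaged over $\Pi$, are therefore within $o(1)$ in total variation of laws $Q_0,Q_1$ defined as follows. Both retain the marginal law of $(y,U,s)$. Given these variables, the $D_j^\circ$ are independent, with

$$Q_0:\ \mathcal N\Big(-\frac{b_jh_j}{\sqrt N},\ 1+\frac{b_j^2}{N}\Big),\qquad Q_1:\ \mathcal N\Big(\rho_jU_j-\frac{(b_j-\rho_j)h_j}{\sqrt N},\ 1+\frac{b_j^2}{N}+\tilde w_j\Big),$$

where $\tilde w_j=w_j-\nu\rho_j^2$. Off the event above, let $Q_1$ agree with $Q_0$.

We have $x-\log(1+x)\le x^2/2+|x|^3$ for $|x|\le1/2$. The formula for Gaussian divergence thus gives

$$D_{\rm KL}(Q_1\|Q_0)\le\tfrac12\mathbb E\big\|A(U+h/\sqrt N)\big\|^2+\tfrac14\mathbb E\|\tilde w\|^2+\tfrac12\mathbb E\sum_j|\tilde w_j|^3 .$$

By independence and (5), the first term is $\lambda_1^2/2+o(1)$. Since $\sum_j\nu^2\rho_j^4=o(1)$, (2) shows that the second is $\lambda_2^2/2+o(1)$. The third is $o(1)$ by (2) and Cauchy–Schwarz.

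The attacks of Step 3 retain their guarantees under $Q_0,Q_1$ up to $o(1)$, so Lemma A.3 applies. Any attack with FPR at most $\alpha$ on $\Theta$ has $\Pi$-average TPR at most $\Psi_\lambda(\alpha)+o(1)$. Its worst-case TPR is no larger. ∎

### A.3 Proof of Theorem 4.2

Let $p^\circ$ be the center of $\Theta$, and put $n_0=\lceil\sqrt n\rceil$. Write $\bar R=(\ell-1)\sum_j\rho_j^2/n=O(1)$, so that $\lambda^2=\bar R-R_n$. Near-minimax estimators may be taken deterministic, with entries in $[0,1]$.

**Step 1: If $n'/n\to1$, then $R_{n'}=R_n+o(1)$.** Let $n_1\le n_2$ both be asymptotic to $n$. Clearly $R_{n_2}\le R_{n_1}$. Fix $\varepsilon\in(0,1/2)$ and put $p^\varepsilon=(1-\varepsilon)p+\varepsilon p^\circ\in\Theta$.

From $n_1$ records of $p$ we can simulate $n_2$ records of $p^\varepsilon$. Fill each entry of column $j$ from $p_j^\circ$ with probability $\varepsilon$, and otherwise with the next unused observed value in that column. Some column runs out with probability at most $me^{-\Omega_\varepsilon(n)}$.

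Apply a near-minimax estimator $q$ to the simulated records, and output $(q-\varepsilon p^\circ)/(1-\varepsilon)$. Since $p^\varepsilon\le(1+\varepsilon/c_0)p$, its loss is at most

$$(1+\varepsilon/c_0)(1-\varepsilon)^{-2}\,\|q-p^\varepsilon\|_{p^\varepsilon}^2. \tag{6}$$

On failure output $p^\circ$, at loss $O(m)$. Thus $R_{n_1}\le(1+O(\varepsilon))R_{n_2}+o(1)$. Now let $\varepsilon\to0$.

**Step 2: Estimation with high probability.** From $n-n_0$ records we construct $q$ with

$$\|q-p\|_p^2\le R_n+o_P(1). \tag{7}$$

Fix $\eta\in(0,1)$, and reserve $n_0$ of these records for validation. In the remaining training records, resample each entry from $p^\circ$ with probability $\varepsilon$. Apply a near-minimax estimator and invert the mixture as in Step 1.

By Step 1 and (6), this candidate has expected loss at most $R_n+\eta/4$, for small fixed $\varepsilon$ and large $n$. By Markov's inequality, its loss is at most $R_n+\eta/2$ with probability bounded away from zero.

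Each row of the resampling channel dominates $\varepsilon p_j^\circ\ge\varepsilon c_0p_j^\varepsilon$, so Lemma A.2(b) applies. Among a constant number of repetitions $q_1,\dots,q_K$, one has loss at most $R_n+\eta/2$ with probability at least $1-\eta/2$. All of them have loss $O_P(1)$.

Let $\tilde p$ be the validation histogram, and let $\check p$ be the training histogram with entries raised to at least $c_0$. Hoeffding's inequality gives $\max|\check p/p-1|=o_P(1)$. Choose $i$ to minimize

$$\|q_i-\tilde p\|_{\check p}^2=\|q_i-p\|_{\check p}^2-2\langle q_i-p,\tilde p-p\rangle_{\check p}+\|\tilde p-p\|_{\check p}^2 .$$

The first term is $\|q_i-p\|_p^2+o_P(1)$. The second is conditionally centered, with variance $O(\|q_i-p\|_p^2/n_0)=o_P(1)$. The third does not depend on $i$.

For large $n$, the selected candidate therefore has loss at most $R_n+\eta$ with probability at least $1-\eta$. Letting $\eta\to0$ slowly gives (7).

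**Step 3: The attack.** List the values in each published histogram in an independent random order. This produces $n$ synthetic records that are i.i.d. from $p$. Set aside $n_0$ of them as controls.

From the others, compute the histogram $p'$ and the estimator $q$ of Step 2. Clip each entry of $q$ to within $n^{-1/3}$ of $p'$. This preserves (7), because $\max|p'-p|\le n^{-1/3}$ with probability $1-o(1)$. With $g=p'-q$, score a record $x$ by

$$T(x)=\sum_j\frac{\rho_j\,g_j(x_j)}{\max(p_j'(x_j),c_0)} .$$

Under $H_0$, the target and the controls are i.i.d. and independent of the function $T$. The randomized rank test comparing $T(v)$ with the control scores therefore has FPR exactly $\alpha$, for every $p$.

Under $H_1$, given the synthetic records and $T$, the $v_j$ are independent with laws $p_j+\rho_j(\hat p_j-p_j)$. Let $\Delta$ be the resulting increase in the mean of $T(v)$, and let $\sigma^2$ be its variance under $H_0$.

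Second and fourth moments of the histograms give $\|\hat p-p'\|_p=o_P(1)$ and $\|p'-p\|_p^2=\bar R+o_P(1)$. With (7), this gives $\|g\|_p=O_P(1)$, and hence

$$\Delta=\langle g,p'-p\rangle_p+o_P(1),\qquad \sigma^2\le\|g\|_p^2+o_P(1).$$

Moreover,

$$2\langle g,p'-p\rangle_p-\|g\|_p^2=\|p'-p\|_p^2-\|q-p\|_p^2\ge\lambda^2-o_P(1).$$

So $\Delta\ge(\lambda^2+\sigma^2)/2-o_P(1)$. Cauchy–Schwarz gives $\Delta\le\sigma\|\hat p-p\|_p$, so $\sigma$ is bounded away from zero with probability tending to one. It follows that $\Delta/\sigma\ge\lambda-o_P(1)$.

The conditional laws of $v_j$ under the two hypotheses agree up to uniform factors $1+o_P(1)$. The variance under $H_1$ is thus $(1+o_P(1))\sigma^2$. Every summand of $T$ is $O(n^{-1/3})$, so the Berry–Esseen theorem applies under both hypotheses.

Since $n_0\to\infty$, the rank threshold lies $\sigma(\Phi^{-1}(1-\alpha)+o_P(1))$ above the null mean. The TPR is therefore at least $\Psi_\lambda(\alpha)-o(1)$.

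**Step 4: The converse.** By Lemma A.1 and Step 1, some prior on $\Theta$ has Bayes risk at least $R_n-o(1)$ from $n+n_0$ records. Draw $p$ from it.

Let $\mathcal D_i$ consist of $\hat p$ and $i$ further independent records. Put $M_i=\mathbb E\|p-\mathbb E[p\mid\mathcal D_i]\|_2^2$, in the unweighted Euclidean norm. These numbers are nonincreasing, and $M_0\le m/n$. So some $i<n_0$ satisfies

$$M_i-M_{i+1}\le m/n^{3/2}=o(1).$$

Give the adversary $\mathcal D=\mathcal D_i$, and put $\bar p=\mathbb E[p\mid\mathcal D]$. Given $\mathcal D$, the coordinate $v_j$ has law $\bar p_j+t_j(\hat p_j-\bar p_j)$, where $t_j=0$ under $H_0$ and $t_j=\rho_j$ under $H_1$. Let $Q_0,Q_1$ be the laws of $(\mathcal D,v)$ in which the coordinates are conditionally independent with these marginals.

Under the true laws, further conditioning on $v_{<j}$ changes the law of $v_j$ by $(1-t_j)(\mathbb E[p_j\mid\mathcal D,v_{<j}]-\bar p_j)$. The marginal probabilities are at least $(1-t_j)c_0$. By the chain rule and $D_{\rm KL}\le\chi^2$, the divergence of either true law from its approximation is at most

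$$c_0^{-1}\sum_j\mathbb E\big\|\mathbb E[p_j\mid\mathcal D,v_{<j}]-\bar p_j\big\|_2^2\le c_0^{-1}(M_i-M_{i+1})=o(1).$$

The inequality holds because $v$ can be generated from $\mathcal D_{i+1}$ without knowing $p$. Draw $v_j$ from $\hat p_j$ with probability $t_j$, and otherwise copy it from the last record.

Each entry of $\hat p-p$ has third absolute moment $O(n^{-3/2})$. By Jensen's inequality the same holds for $\hat p-\bar p=\mathbb E[\hat p-p\mid\mathcal D]$, and hence for $\bar p-p$. Using $(1+x)\log(1+x)-x\le x^2/2+|x|^3$ for $x\ge-1$, and then conditional orthogonality, we get

$$2D_{\rm KL}(Q_1\|Q_0)\le\mathbb E\|\hat p-\bar p\|_{\bar p}^2+o(1)=\mathbb E\|\hat p-p\|_{\bar p}^2-\mathbb E\|\bar p-p\|_{\bar p}^2+o(1).$$

Since $|1/\bar p-1/p|\le|\bar p-p|/c_0^2$, Hölder's inequality shows that replacing the weights $\bar p$ by $p$ costs $O(mn^{-3/2})=o(1)$. The first expectation then equals $\bar R$. The second is the average risk of an estimator from at most $n+n_0$ records, so it is at least $R_n-o(1)$.

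Thus $D_{\rm KL}(Q_1\|Q_0)\le\lambda^2/2+o(1)$. By Pinsker's inequality, the attacks of Step 3 retain their guarantees under $Q_0,Q_1$ up to $o(1)$. Lemma A.3 now gives $\beta^*(\alpha)\le\Psi_\lambda(\alpha)+o(1)$. ∎
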